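# The Optimal $L_2$-Gain of Continuous-Time Adaptive Control with Noisy Measurements and Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal $L_2$-gain from disturbance and measurement noise to state for output-feedback control of multivariable continuous-time linear systems with matched uncertainty of arbitrary size. The uncertainty consists of a Lipschitz feedback into the input channel and a stable minimum-phase actuator whose order, direction and strict relative degree are unknown. Control effort is not penalized. The optimal adaptive gain equals the supremum of the optimal gains of the individual, known models, and is given by two coupled Riccati inequalities. On bounded model sets, every larger gain is achieved without an additive constant and with finite gain to the control signal. If a plant-dependent constant is allowed, no prior bounds are needed. In particular, one controller gives noise gain at most one, up to an arbitrarily small excess and such a constant, to all $m\times m$ minimum-phase plants that have a strict relative degree. This is optimal for every unstable plant in the class.

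## 1 Introduction

An engineer who does not know which way her actuator pushes expects to pay for finding out, and to pay more if her sensor is noisy. Adaptive stabilization without knowledge of the input sign goes back to Nussbaum (1983), and minimum-phase plants even admit arbitrarily good transients in the absence of noise (Miller and Davison, 1991; Miller, 2003). However, classical adaptive loops can have infinite gain, and hence no guaranteed tolerance to unmodelled dynamics (Rohrs et al., 1985). Minimax adaptive control asks for the smallest gain of the whole loop, learning included. For state feedback, see Didinsky and Başar (1994), Vinnicombe (2004) and Rantzer (2021, 2026). Ho (2026) found the exact value of a scalar problem with bounded disturbances. With noisy measurements, Pan and Başar (1997) obtained disturbance attenuation for minimum-phase plants of known relative degree and known input sign, and Buchstaller and French (2016) proved gain bounds for multiple-model schemes. Our starting point is Kjellqvist and Rantzer (2022), who reduce the discrete-time problem to one $\mathcal H_\infty$-observer per model and bound the gain from noise and disturbance to state for a scalar plant with unknown input sign. Kjellqvist and Rantzer (2024) extend the reduction to multivariable systems and derive suboptimal controllers. These works leave open what the optimal gain is, and how much of it is due to learning. We answer both questions for continuous-time systems with matched uncertainty. The result:

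1. is exact, with a lower bound that covers all causal controllers,
2. allows any numbers of states, inputs and noisy measurements,
3. needs no knowledge of the direction, order or strict relative degree of the minimum-phase actuator,
4. shows that the whole class is no harder to control than its hardest members are when they are known.

### 1.1 Contributions and Outline

Section 3 states the problem and defines a number $\bar\gamma$ by two Riccati inequalities. In Section 4, a least-squares argument shows that known models already force a gain of $\bar\gamma$ (Theorem 3). Section 5 contains the main construction: a controller whose input is almost uncorrelated with the response of every admissible plant (Lemmas 5 and 6). In Section 6 we connect it to a single $\mathcal H_\infty$-observer and achieve every gain above $\bar\gamma$ (Theorem 8). Together these give the main result, Theorem 9. We then solve the continuous-time counterpart of the example of Kjellqvist and Rantzer (2022) in every dimension, treat arbitrary minimum-phase plants with a strict relative degree, and show that the matching assumption cannot be dropped.

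## 2 Notation

The Euclidean and Frobenius norms are denoted $|\cdot|$, and $|x|_P^2=x^\top Px$. Signals are locally square integrable, with $\langle f,g\rangle_T=\int_0^Tf^\top g\,dt$ and $\|f\|_T^2=\langle f,f\rangle_T$. A signal is *regular* if it is locally absolutely continuous with locally square integrable derivative. Let $D=d/dt+1$, and let $D^{-1}$ be the filter $1/(s+1)$. Transfer functions act from zero initial state. For regular $f$,

$$\|Df\|_T^2+|f(0)|^2=\|\dot f\|_T^2+\|f\|_T^2+|f(T)|^2. \tag{1}$$

In particular, $\|D^{-1}g\|_T\le\|g\|_T$.

## 3 Learning-Enabled Control under Matched Uncertainty

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C$ be known, with $B$ of rank $m$. Consider

$$\dot x=Ax+B(\Theta x+\Lambda u)+w,\qquad y=Cx+v,\qquad u=\mu(y), \tag{2}$$

where $\mu$ is causal and the model $M=(\Theta,\Lambda)$ is unknown. After an orthogonal change of coordinates, and absorbing an invertible matrix into $M$, we may write $x=(x_1,x_2)$ and $w=(w_1,w_2)$, with $x_2,w_2\in\mathbb R^m$ and

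$$B=\begin{bmatrix}0\\ I\end{bmatrix},\quad A=\begin{bmatrix}A_1\\ A_2\end{bmatrix},\quad A_1=\begin{bmatrix}A_{11}&A_{12}\end{bmatrix},\quad C=\begin{bmatrix}C_1&C_2\end{bmatrix}.$$

The class $\mathcal M_\infty$ consists of all models of the following form.

- $\Theta$ is a causal map with $\Theta0=0$ that is Lipschitz in $\|\cdot\|_T$, uniformly in $T$. Examples are matrices, stable linear systems, delays and Lipschitz nonlinearities.
- $\Lambda(s)=(s+1)^{1-\rho}N(s)$, where $\rho\ge1$ is an integer and $N,N^{-1}$ are stable, proper and rational. The matrix $\Gamma=N(\infty)$ can be any invertible matrix.

For an integer $L\geq 1$, let $\mathcal M_L$ be the subset where the Lipschitz constant, $\rho$, $|\Gamma|$, $\|N^{-1}\|_\infty$ and $\|(s+1)(N-\Gamma)\|_\infty$ are at most $L$. Every finite subset of $\mathcal M_\infty$ lies in some $\mathcal M_L$.

Let $\gamma(\mu,M)$ be the infimum of those $\gamma>0$ for which there is a $\beta$ such that

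$$\|x\|_T^2\le\gamma^2\big(\|w\|_T^2+\|v\|_T^2\big)+\beta \tag{3}$$

for all $T,w,v$ when $x(0)=0$. We set $\gamma(\mu,M)=\infty$ unless (2) always has a unique solution on every $[0,T]$. The optimal gain of a model set is

$$\gamma_\star(\mathcal M)=\inf_\mu\sup_{M\in\mathcal M}\gamma(\mu,M).$$

Allowing $\beta>0$ strengthens our lower bound. Our upper bound holds with $\beta=0$ on each $\mathcal M_L$.

Introduce the quadratic form

$$\mathcal H_\gamma(x,p)=2p^\top A_1x+\gamma^{-2}|p|^2+|x|^2 .$$

Define $\bar\gamma\in(0,\infty]$ as the infimum of those $\gamma>0$ for which there are symmetric matrices $Z\succeq X\succ0$ with

$$XA_{11}+A_{11}^\top X+I+X(\gamma^{-2}I-A_{12}A_{12}^\top)X\preceq0, \tag{4}$$

$$\mathcal H_\gamma(x,Zx_1)\le\gamma^2|Cx|^2\quad\text{for all }x\in\mathbb R^n. \tag{5}$$

Inequality (4) says that $\mathcal H_\gamma(x,Xx_1)\le0$ when $x_2=-A_{12}^\top Xx_1$. For fixed $\gamma$, Schur complements turn these conditions into linear matrix inequalities in $(X^{-1},Z)$. If $n=m$, the matrices are empty and $\bar\gamma=1/\min_{|x|=1}|Cx|$.

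**Remark 1.** We have $\bar\gamma<\infty$ if $(A,B)$ is stabilizable, $CB$ has rank $m$, and $(A,B,C)$ has no invariant zeros with $\operatorname{Re}s\ge0$. This includes every stabilizable system with $y=x+v$. Indeed, stabilizability gives an $X$ satisfying (4) for all large $\gamma$. The other assumptions give a $K$ with $A_1-KC=[A_0\ \ 0]$ and $A_0$ Hurwitz (Hautus, 1983), and make $x\mapsto x_1$ injective on $\ker C$. A large Lyapunov matrix $Z\succeq X$ for $A_0$ then makes $2x_1^\top ZA_1x+|x|^2$ negative definite on $\ker C$. Finsler's lemma gives (5) for large $\gamma$.

## 4 A necessary condition

We first extract matrix inequalities from an arbitrary controller for one known model. The argument uses storage functions in the manner of Willems (1971).

**Lemma 2 (Past and future cost).** *Let $M=(\Theta,\Lambda)\in\mathcal M_\infty$ with $\Theta$ a matrix, let $A_\Theta=A+B\Theta$, and let $\gamma>\gamma_\star(\{M\})$. Then (4) has a solution $X\succ0$ that depends only on $A_1$ and $\gamma$, and there is a symmetric $P$ such that, for all $x,w\in\mathbb R^n$,*

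$$|x|_P^2\ge|x_1|_X^2,\qquad 2x^\top P(A_\Theta x+w)\le\gamma^2\big(|w|^2+|Cx|^2\big)-|x|^2. \tag{6}$$

*Proof.* Take regular paths $x:(-\infty,0]\to\mathbb R^n$ and $p:[0,\infty)\to\mathbb R^{n-m}$ that vanish for $|t|\ge T$, for some $T$. Put $q=-(\dot p,0)-A_1^\top p$ and

$$J_\Theta(x)=\int_{-\infty}^0\gamma^2|\dot x-A_\Theta x|^2+\gamma^2|Cx|^2-|x|^2\,dt,\qquad J^*(p)=\int_0^\infty|q|^2-\gamma^{-2}|p|^2\,dt.$$

Let $\mu$ satisfy (3), and shift the clock so that the loop starts at time $-T$. Denote its state by $\xi$, and let $u^0=\mu(0)$ and $\lambda>0$.

On $[-T,0]$, apply $w=\lambda(\dot x-A_\Theta x)-B\Lambda u^0$ and $v=-\lambda Cx$. By uniqueness, $y=0$ and $\xi=\lambda x$ there. On $[0,T]$, apply $v=0$ and $w=(\lambda\gamma^{-2}p,0)$. Whatever the control signal is, $\frac d{dt}p^\top\xi_1=-q^\top\xi+\lambda\gamma^{-2}|p|^2$. Hence

$$\|\xi\|_T^2-\gamma^2\|w\|_T^2\ge2\lambda\langle q,\xi\rangle_T-\lambda^2\|q\|_T^2-\lambda^2\gamma^{-2}\|p\|_T^2=\lambda^2\big(2p(0)^\top x_1(0)-J^*(p)\big).$$

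Apply (3) on $[-T,T]$, divide by $\lambda^2$ and let $\lambda\to\infty$. This gives

$$J_\Theta(x)+J^*(p)\ge2p(0)^\top x_1(0).$$

Thus $J_\Theta$ and $J^*$ are nonnegative quadratic forms on vector spaces of paths. Their infima for given $x(0)$ and $p(0)$ are therefore quadratic forms, say $|x(0)|_P^2$ and $|p(0)|_R^2$. For all vectors $x,p$ we get $|x|_P^2+|p|_R^2\ge2p^\top x_1$. This forces $R\succ0$ and gives the first part of (6) with $X=R^{-1}$. Note that $J^*$ does not involve $M$.

Appending a short straight segment with velocity $A_\Theta x+w$ to a nearly optimal path ending at $x$, and letting its duration tend to zero, gives the second part of (6). Similarly, prepending a segment with velocity $\dot p$ gives

$$0\le|\dot p+A_{11}^\top p|^2+|A_{12}^\top p|^2-\gamma^{-2}|p|^2+2p^\top R\dot p .$$

With $p=Xx_1$ and $\dot p=-A_{11}^\top p-x_1$, this is (4). ∎

The next step exchanges quantifiers: a separate $P$ for each $\Theta$ yields one $Z$ for all of them.

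**Theorem 3 (Lower bound).** $\displaystyle\sup_{\Theta\in\mathbb R^{m\times n}}\gamma_\star(\{(\Theta,I)\})\ge\bar\gamma$.

*Proof.* Let $\gamma$ exceed the supremum, and take $X$ from Lemma 2. For a path $x$ as above, put $w_1=\dot x_1-A_1x$ and

$$J(x)=\int_{-\infty}^0\gamma^2|w_1|^2+\gamma^2|Cx|^2-|x|^2\,dt.$$

Fit a model to this path by choosing $\Theta$ to minimize the $L_2$-norm of $\varrho=\dot x_2-A_2x-\Theta x$. The normal equations give $\int\varrho x^\top dt=0$. With the matrix $P$ of this model, (6) yields

$$|x_1(0)|_X^2\le|x(0)|_P^2=\int2x^\top P\big(A_\Theta x+(w_1,\varrho)\big)dt=\int2x^\top P\big(A_\Theta x+(w_1,0)\big)dt\le J(x).$$

Since $J$ does not involve $\dot x_2$, the inequality $|x_1(0)|_X^2\le J(x)$ extends by density to square integrable $x_2$ of bounded support. The infimum of $J$ over such paths with given $x_1(0)$ is a quadratic form $|x_1(0)|_Z^2$, and $Z\succeq X$. Appending a short segment with constant $x_2$ and $w_1$ gives

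$$2x_1^\top Z(A_1x+w_1)\le\gamma^2\big(|w_1|^2+|Cx|^2\big)-|x|^2 .$$

Taking $w_1=\gamma^{-2}Zx_1$ gives (5), so $\gamma\ge\bar\gamma$. ∎

## 5 Decorrelating control

We now construct the learning loop. It maps an arbitrary signal $\sigma(t)\in\mathbb R^m$ to $u(t)\in\mathbb R^m$, and no plant appears in its analysis. Fix an integer $r\ge1$ and $\alpha,\eta,h\in(0,1/2)$. Put $\kappa=\alpha^2\eta^2/8$. Fix a smooth pulse $0\le\chi\le1$, compactly supported in $(0,1)$, with $\int_0^1(1-\chi)^2dt\le\eta^2$.

The controller generates a pulse train $d$, defined below. For $\rho=1,\dots,r$ it computes

$$\phi=D^{-1}\sigma,\quad U_\rho=D^{-\rho}u,\quad S_\rho=\int_0^t\sigma U_\rho^\top d\tau,\quad Q_\rho=\|U_\rho\|_t^2,\quad E=\|\sigma\|_t^2+\|d\|_t^2.$$

In place of one cumulative cost per model, we use one per relative degree:

$$l_\rho=\max_{G\in\mathbb R^{m\times m}}\Big\{2\operatorname{tr}(G^\top S_\rho)-2\alpha|G|Q_\rho-|G|^2E\Big\}. \tag{7}$$

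The maximum equals $|G_\rho|^2E$ and is attained at

$$G_\rho=\frac{\max\{|S_\rho|-\alpha Q_\rho,0\}}{E}\,\frac{S_\rho}{|S_\rho|},$$

with $G_\rho=0$ if $S_\rho=0$. At time $t_k=kh$, the control on the *slot* $[t_k,t_{k+1})$ is chosen as follows.

1. The *level* $j$ is the least $\rho<r$ with $|G_\rho|>\eta$. If there is none, $j=r$.
2. Obtain $\tilde G$ from a singular value decomposition of $G_j$ by raising all singular values below $\eta$ to $\eta$. Put $a=-\tilde G^{-1}\big(\phi+\sum_{\rho\ge j}G_\rho U_\rho\big)$, evaluated at $t_k$.
3. Apply $d(t)=\theta\,a\,\chi((t-t_k)/h)$ and $u=D^jd$, where $\theta$ is the largest number in $[0,1]$ for which

$$Q_\rho(t_{k+1})-Q_\rho(t_k)\le\kappa\big(E(t_k)+Q_\rho(t_k)\big),\qquad\rho=1,\dots,r. \tag{8}$$

The left side of (8) is a quadratic polynomial in $\theta$ that is known at time $t_k$. Only the fixed pulse is differentiated, never a measurement.

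To see the idea, take $r=1$. Then $\frac d{dt}(l_1+2\langle\sigma,\phi\rangle_t)\le2\sigma^\top(G_1U_1+\phi)$, and the controller tries to make $G_1U_1+\phi$ vanish. When the evidence $G_1$ is weak, it therefore probes hard. Cancelling the gradient of a potential in this way comes from approachability theory (Blackwell, 1956), and (7) is a form of regularized dual averaging (Xiao, 2010). Moving an estimate away from singularity is a classical device (Lozano-Leal et al., 1990). The purpose of (8) is to stop a pulse intended for one relative degree from overwhelming a plant of lower relative degree.

In this section, $c$ denotes constants that depend only on $m,r,\alpha$. Constants $c_\eta$ may also depend on $\eta$ and $\chi$, but not on $h$. When discussing one slot, $E,G_\rho,\dots$ denote values at its start, a superscript $+$ denotes values at its end, and $\Delta$ denotes the increment.

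Let $d_j$ be the part of $d$ on slots of level $j$, and let $n_\rho=\sum_{j<\rho}D^{j-\rho}d_j$. Since positive powers of $D$ preserve supports, on a slot of level $j$ we have

$$U_\rho=\begin{cases}n_\rho+D^{j-\rho}d,&\rho\le j,\\ n_\rho,&\rho>j.\end{cases} \tag{9}$$

Let $\psi=(\phi,n_1,\dots,n_r)$, and let $\bar\psi(t)=\psi(t_k)$ on $[t_k,t_{k+1})$.

**Proposition 4.** *Given $m,r,\alpha,\eta,\chi$, the controller is well defined for all small enough $h$, and the following hold for every $\sigma$.*

1. *$|G_\rho|\le1/(4\alpha)$. If $G_\rho(t)\ne0$, then $\|U_\rho\|_t\le\|\sigma\|_t/\alpha$.*
2. *$|\psi(t)|^2+\|\psi\|_t^2+\|\bar\psi\|_t^2+h^{-2}\|\psi-\bar\psi\|_t^2\le cE(t)$.*
3. *On a slot of level $j$, $|a|^2\le c_\eta E$ and $\Delta Q_\rho\le c_\eta h^{-2r}E$. If $\rho\ge j$, then $\Delta Q_\rho\le c_\eta hE$.*
4. *On every slot, $|E^+G_\rho^+-EG_\rho|\le\eta E^+$.*
5. *At sampling instants $T$, $E(T)\le c(\|\sigma\|_T^2+\|U_r\|_T^2)$ and $E(T)\le c_\eta\|\sigma\|_T^2$.*

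*Proof.* Claim 1 follows from $|S_\rho|\le\|\sigma\|_t\sqrt{Q_\rho}$. Claim 2 follows from (1), together with $\|D\psi\|_t^2\le cE(t)$ and $\|\psi-\bar\psi\|_t\le h\|\dot\psi\|_t$.

For claim 3, note that $U_\rho(t_k)=n_\rho(t_k)$, so claims 1 and 2 bound $a$. For any $\theta\in[0,1]$, (1) gives $|n_\rho(t)|^2\le c\|d\|_t^2\le c_\eta E$ throughout the slot. The bounds on $\Delta Q_\rho$ now follow from (9). For $\theta=0$ we get $\Delta Q_\rho\le c_\eta hE$ for every $\rho$. Thus $\theta=0$ satisfies (8) when $h$ is small, and the controller is well defined.

Claim 4 is trivial if $G_\rho=G_\rho^+=0$. Otherwise $Q_\rho\le E^+/\alpha^2$ by claim 1. Then (8) gives $\Delta Q_\rho\le\eta^2E^+/4$, and so $|\Delta S_\rho|\le\eta E^+/2$. The product $EG_\rho$ is a $1$-Lipschitz function of each of $S_\rho$ and $\alpha Q_\rho$, which proves the claim.

For claim 5, (9) gives

$$\|d_j\|_t\le\|U_j\|_t+\sum_{i<j}\|d_i\|_T,\qquad t\le T. \tag{10}$$

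Let $t$ be the last sampling instant before $T$ with $G_j(t)\ne0$, or $t=0$ if there is none. Then $\|U_j\|_t\le\|\sigma\|_T/\alpha$, and the slot starting at $t$ adds at most $c_\eta\sqrt{hE(T)}$ to the norm of $d_j$. If $j<r$, no later slot before $T$ has level $j$. Induction on $j$ gives

$$\sum_{j<r}\|d_j\|_T\le c\|\sigma\|_T+c_\eta\sqrt{hE(T)}.$$

Combine this with (10) for $j=r$ and $t=T$, and take $h$ small enough to absorb the last term. This proves the first bound.

For the second bound, use (10) for $j=r$ at the last instant with $G_r\ne0$. On later slots of level $r$ we have $|a|\le|\phi(t_k)|/\eta$. By the argument for claim 2, applied to $\phi$ alone, these slots add at most $2\|\sigma\|_T/\eta$ to $\|d_r\|_T$. Absorb $c_\eta\sqrt{hE(T)}$ as before. ∎

### 5.1 Conditions for approximate passivity

The output of a plant of relative degree $\rho$ will have the form $\Gamma U_\rho+f$ with $f$ regular. The next lemma says that the map from $\sigma$ to minus this output is almost passive, whatever $\rho$ and $\Gamma$ are. Classical adaptive passification (Fradkov, 1974) requires relative degree one and a known sign. Write

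$$\Sigma_T=\|\sigma\|_T^2+\|U_\rho\|_T^2+\|Df\|_T^2+|f(0)|^2 .$$

**Lemma 5 (Decorrelation).** *Given $m$, $r$ and $\epsilon\in(0,1)$, the parameters can be chosen so that*

$$\langle\sigma,\Gamma U_\rho+f\rangle_T\le\epsilon\,\Sigma_T,\qquad\|u\|_T\le c_u\|\sigma\|_T \tag{11}$$

*for all $\sigma$, all $T$, all $\rho\le r$, all $|\Gamma|\le1$ and all regular $f$. The constant $c_u$ depends only on $m,r,\epsilon$.*

*Proof.* Take $\alpha=\epsilon/4$. We will choose $\eta$ small, and then $h$ small. Assume first that $T$ is a sampling instant. We show that

$$\sum_\rho l_\rho(T)+2\langle\sigma,\phi\rangle_T\le c\eta E(T). \tag{12}$$

**One slot.** Consider a slot of level $j$ with $E^+>0$. (The other slots contribute nothing.) Using $G_\rho^+$ as a candidate in (7) at the start of the slot gives

$$\Delta l_\rho\le2\operatorname{tr}\big((G_\rho^+)^\top\Delta S_\rho\big)-2\alpha|G_\rho^+|\Delta Q_\rho .$$

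If $\rho<j$, then $|G_\rho|\le\eta$, so $|G_\rho^+|\le2\eta$ by claim 4. Hence

$$\Delta l_\rho\le2|G_\rho^+|\big(\sqrt{\Delta E\,\Delta Q_\rho}-\alpha\Delta Q_\rho\big)\le\eta\Delta E/\alpha .$$

If $\rho\ge j$, claims 1 and 4 give $|G_\rho^+-G_\rho|\le\eta+c\Delta E/E^+$, and claim 3 gives $|\Delta S_\rho|\le c_\eta\sqrt h\,E^+$. Hence

$$\Delta l_\rho\le2\operatorname{tr}(G_\rho^\top\Delta S_\rho)+2\eta|\Delta S_\rho|+c_\eta\sqrt h\,\Delta E .$$

In this case $|U_\rho|\le|n_\rho|+|d|$ on the slot, so the terms $|\Delta S_\rho|$ sum to at most $cE(T)$. Define, slot by slot,

$$\zeta(t)=\phi(t)+\sum_{\rho\ge j}G_\rho(t_k)U_\rho(t).$$

Summing over slots and over $\rho$ yields

$$\sum_\rho l_\rho(T)+2\langle\sigma,\phi\rangle_T\le2\langle\sigma,\zeta\rangle_T+(c\eta+c_\eta\sqrt h)E(T). \tag{13}$$

**Cancellation.** By construction, $\tilde Gd=-\theta\chi\,\zeta(t_k)$ and $|(G_j-\tilde G)d|\le\eta|d|$. Therefore (9) gives

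$$|\zeta|\le c|\psi-\bar\psi|+\eta|d|+c(1-\theta\chi)|\bar\psi| .$$

Call a slot *saturated* if $\theta<1$. By claim 2 and the choice of $\chi$,

$$\|\zeta\|_T^2\le c(h^2+\eta^2)E(T)+ch\sum_{\text{saturated},\ t_k<T}E(t_k). \tag{14}$$

**Saturation is rare.** On a saturated slot $E>0$, since $E=0$ implies $a=0$ and $\theta=1$. By maximality of $\theta$, (8) holds with equality for some $\rho$. Claim 3 then gives $Q_\rho\le c_\eta h^{-2r}E$.

Fix $\rho$ and $b>0$, and consider the saturated slots with equality for this $\rho$ and with $b<E\le2b$. At the start of each, the nondecreasing quantity $b+Q_\rho$ lies in $[b,c_\eta h^{-2r}b]$. During each, it grows by a factor of at least $1+\kappa$. There are thus at most $c_\eta\log(1/h)$ such slots. Summing over $\rho$ and over $b=2^{-i}E(T)$, $i\ge1$, bounds the last term of (14) by $c_\eta h\log(1/h)E(T)$. For small $h$ we obtain $\|\zeta\|_T^2\le c\eta^2E(T)$, and (13) gives (12).

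**From the potential to (11).** All terms on the left of (12) are nonnegative, since $2\langle\sigma,\phi\rangle_T=|\phi(T)|^2+2\|\phi\|_T^2$. Thus $|G_\rho(T)|\le c\sqrt\eta$, and

$$\langle\sigma,\Gamma U_\rho\rangle_T\le|S_\rho(T)|\le\alpha\|U_\rho\|_T^2+c\sqrt\eta\,E(T).$$

Integration by parts, (12) and (1) give

$$\langle\sigma,f\rangle_T=\phi(T)^\top f(T)+\langle\phi,f-\dot f\rangle_T\le c\sqrt{\eta E(T)\Sigma_T}.$$

Since $\|U_r\|_T\le\|U_\rho\|_T$, claim 5 gives $E(T)\le c\Sigma_T$. For small $\eta$, the first inequality in (11) follows with $\epsilon/2$ in place of $\epsilon$. The pulses have a fixed shape, so $\|u\|_T\le c_\eta h^{-r}\|d\|_T$, and claim 5 gives the second.

**Between samples.** If $t_k<T<t_{k+1}$, replace $\sigma$ and $Df$ by zero after $T$. This does not change $u$ before $t_{k+1}$. By (8) and claim 5, $\Sigma_{t_{k+1}}\le(1+c\kappa)\Sigma_T\le2\Sigma_T$ for small $\eta$. The inequalities at $t_{k+1}$ therefore imply (11) at $T$. ∎

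Restarting the controller removes the parameters $r$ and $\epsilon$.

**Lemma 6 (Universal decorrelation).** *There is a causal map $\sigma\mapsto u$, depending only on $m$, with the following property. For every $\rho\ge1$ and $\epsilon>0$ there is a $\beta_0$ such that*

$$\langle\sigma,\Gamma U_\rho+f\rangle_T\le\epsilon\,\Sigma_T+\beta_0$$

*for all $\sigma$, $T$, $|\Gamma|\le1$ and regular $f$. Moreover, $\|u\|_T$ is bounded by a nondecreasing function of $\|\sigma\|_T$.*

*Proof.* Stage $i=1,2,\dots$ begins at the first time $\tau_i$ at which $\|\sigma\|_{\tau_i}^2=i-1$. It runs a fresh copy of the controller of Lemma 5, with $r=i$ and

$$\epsilon_i=\frac{2^{-i}}{1+b_i},\qquad b_i=\sum_{k<i}c_{u,k}^2,$$

where $c_{u,k}$ is the constant $c_u$ of stage $k$. Then $\|u\|_t^2\le b_{i+1}$ during stage $i$, which proves the last claim.

Let $i\ge\rho$ and $\tau_i\le T$, and put $g=D^{-\rho}(u\mathbf 1_{[0,\tau_i)})$. By (1), each of $\|Dg\|_T^2$, $\|g\|_T^2$ and $|g(\tau_i)|^2$ is at most $b_i$. The fresh copy computes $U_\rho-g$ as its filtered input. Apply (11) to it with $f+\Gamma g$ in place of $f$, and bound $|f(\tau_i)|$ by (1). The contribution of stage $i$ is at most

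$$\epsilon_i(4\Sigma_T+6b_i)\le6\cdot2^{-i}(\Sigma_T+1).$$

For any $i_0\ge\rho$, the first $i_0$ stages contribute at most $\sqrt{2i_0\Sigma_T}$, by Cauchy–Schwarz and (1). The total is at most $\sqrt{2i_0\Sigma_T}+6\cdot2^{-i_0}(\Sigma_T+1)$. Choose $i_0$ with $6\cdot2^{-i_0}\le\epsilon/2$, and use $\sqrt{2i_0\Sigma_T}\le\epsilon\Sigma_T/2+i_0/\epsilon$. ∎

## 6 The optimal gain

Let $\gamma>\bar\gamma$, and take $Z\succeq X\succ0$ solving (4) and (5) at some $\gamma_1<\gamma$. With $\lambda=\gamma^2/\gamma_1^2$,

$$\mathcal H_\gamma(x,\lambda p)=\lambda\mathcal H_{\gamma_1}(x,p)-(\lambda-1)|x|^2 .$$

Multiplying $X$ and $Z$ by $\lambda$ thus makes both inequalities strict at $\gamma$. After a slight increase of $Z$, we also have $Z\succ X$. Define the observer

$$\begin{aligned}(Z-X)\dot{\hat x}_1&=(I+A_{11}^\top X+\gamma^{-2}ZX)\hat x_1+ZA_1\hat x+\gamma^2C_1^\top(y-C\hat x),\qquad\hat x_1(0)=0,\\ \hat x_2&=-A_{12}^\top X\hat x_1,\qquad\sigma=C_2^\top(y-C\hat x).\end{aligned} \tag{15}$$

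It uses neither $u$ nor the model. Its storage function has the familiar two-term form of $\mathcal H_\infty$ theory (Doyle et al., 1989).

**Lemma 7 (Separation).** *Let $e=x-\hat x$. There is a $\nu>0$ such that, for every model and every control signal,*

$$\|x\|_T^2+\nu\big(\|e\|_T^2+\|\hat x\|_T^2\big)\le\gamma^2\big(\|w_1\|_T^2+\|v\|_T^2\big)+|x_1(0)|_Z^2+2\gamma^2\langle\sigma,e_2\rangle_T .$$

*Proof.* Let $V=|x_1|_X^2+|e_1|_{Z-X}^2$, $p=X\hat x_1+Ze_1$ and $\tilde y=y-C\hat x$. Since $\dot x_1=A_1x+w_1$, completing the square in $w_1$ gives

$$\dot V+|x|^2-\gamma^2|w_1|^2\le\mathcal H_\gamma(x,p)-2e_1^\top(Z-X)\dot{\hat x}_1 .$$

Expand $\mathcal H_\gamma$ at $(x,p)=(\hat x,X\hat x_1)+(e,Ze_1)$. The cross terms are

$$2e_1^\top\big[(I+A_{11}^\top X+\gamma^{-2}ZX)\hat x_1+ZA_1\hat x\big]+2e_2^\top\big(A_{12}^\top X\hat x_1+\hat x_2\big).$$

By (15) and the strict forms of (4) and (5), the right-hand side above therefore equals

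$$\mathcal H_\gamma(\hat x,X\hat x_1)+\mathcal H_\gamma(e,Ze_1)-2\gamma^2\tilde y^\top C_1e_1\le\gamma^2\big(|Ce|^2-2\tilde y^\top C_1e_1\big)-\nu\big(|\hat x|^2+|e|^2\big).$$

Finally, $v=\tilde y-Ce$ gives $|Ce|^2-2\tilde y^\top C_1e_1=|v|^2-|\tilde y|^2+2\sigma^\top e_2$. Integrate and use $V\ge0$. ∎

The whole uncertainty has been collected in one correlation, which Section 5 makes small.

**Theorem 8 (Observer-based feedback, upper bound).** *Let $\gamma>\bar\gamma$, and consider the inequality*

$$\|x\|_T^2\le\gamma^2\big(\|w_1\|_T^2+\|v\|_T^2\big)+|x_1(0)|_Z^2+\delta\,\Omega_T+\beta, \tag{16}$$

*where $\Omega_T=\|w\|_T^2+\|v\|_T^2+|x(0)|^2$.*

*(i) For every $L$ and $\delta>0$, the observer (15) followed by the controller of Lemma 5, with $r=L$ and small enough $\epsilon$, achieves (16) with $\beta=0$ for all $M\in\mathcal M_L$ and all $T,w,v,x(0)$. Moreover, $\|u\|_T^2\le c\,\Omega_T$, with $c$ uniform over $\mathcal M_L$.*

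*(ii) The observer (15) followed by the controller of Lemma 6 achieves (16) for every $L$, every $\delta>0$ and every $M\in\mathcal M_L$, with $\beta=\beta(L,\delta)$. If $w,v\in L_2$, then $u\in L_2$ and $x(t)\to0$.*

*Proof.* On each slot the control is fixed in advance, until a restart. Since $\Theta$ is causal and Lipschitz, the solution exists and is unique slot by slot. In case (i) it is therefore global. In case (ii) it exists up to $\lim_i\tau_i$, and we first take $T$ below this limit.

Let $\Xi_T=\|e\|_T^2+\|\hat x\|_T^2$, and let $c_L$ denote constants that are uniform over $\mathcal M_L$ and independent of $\epsilon$. Define $f_0$ by

$$Df_0=x_2+A_2x+\Theta x+w_2,\qquad f_0(0)=x_2(0).$$

The second block row of (2) reads $x_2=NU_\rho+f_0$. Thus

$$U_\rho=N^{-1}(x_2-f_0),\qquad e_2=\Gamma U_\rho+f,\qquad f=f_0+(N-\Gamma)U_\rho-\hat x_2 .$$

By (15), $\sigma$ and $D\hat x_2$ are fixed linear functions of $\hat x$, $e$ and $v$. Together with (1) and the definition of $\mathcal M_L$, this gives $\Sigma_T\le c_L(\Xi_T+\Omega_T)$. Apply Lemma 5 or 6 to $\Gamma/L$ and $f/L$ to get

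$$2\gamma^2\langle\sigma,e_2\rangle_T\le c_L\epsilon(\Xi_T+\Omega_T)+c_L\beta_0,$$

with $\beta_0=0$ in case (i). Choose $\epsilon$ so that $c_L\epsilon\le\min\{\delta,\nu/2\}$. Lemma 7 then gives (16), and also

$$\Xi_T+\|\sigma\|_T^2\le c_L(\Omega_T+\beta_0).$$

In case (i), (11) now bounds $u$. In case (ii), the bound on $\sigma$ excludes infinitely many restarts in finite time. If $w,v\in L_2$, then $\sigma,u,x,\dot x\in L_2$, so $x(t)\to0$. ∎

The controller in (i) stores $O(n+Lm^2)$ numbers, whatever the number and order of the models.

**Theorem 9 (Optimal gain).** *For every $(A,B,C)$ with $B$ of full column rank,*

$$\gamma_\star(\mathcal M_\infty)=\sup_{M\in\mathcal M_\infty}\gamma_\star(\{M\})=\sup_{\Theta\in\mathbb R^{m\times n}}\gamma_\star(\{(\Theta,I)\})=\bar\gamma .$$

*Suppose in addition that $\bar\gamma<\infty$, and that $n=m$ or $\bar\gamma^2C_2^\top C_2\succ I$. Then there is a least favourable matrix $\Theta^\star$: every $\mathcal M\subset\mathcal M_\infty$ that contains a model of the form $(\Theta^\star,\Lambda)$ has $\gamma_\star(\mathcal M)=\bar\gamma$.*

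*Proof.* By definition, each of the first two quantities is at least the next one. Theorem 3 bounds the third from below by $\bar\gamma$, and Theorem 8(ii) bounds the first from above by $\bar\gamma$.

It remains to find $\Theta^\star$ with $\gamma_\star(\{(\Theta^\star,\Lambda)\})\ge\bar\gamma$. If $n=m$, take $\Theta^\star=-A$. Then (6) with $w=0$ gives $\gamma^2C^\top C\succeq I$, as required.

Now suppose $\bar\gamma^2C_2^\top C_2\succ I$. Setting $x_2=0$ in (5) shows that its solutions stay bounded as $\gamma\downarrow\bar\gamma$, so (5) is solvable at $\bar\gamma$. Maximization over $x_2$ turns it into

$$\mathcal R(Z):=ZWZ+\tilde A^\top Z+Z\tilde A+\tilde Q\preceq0,$$

for fixed matrices $\tilde A$, $\tilde Q=\tilde Q^\top$ and $W\succ0$. When such an inequality has a symmetric solution, the equation $\mathcal R(Z)=0$ has a symmetric solution $Z_+$ for which all eigenvalues of $A_+=\tilde A+WZ_+$ have nonnegative real part (Lancaster and Rodman, 1995, Theorem 9.1.1). The maximizer is $x_2=Hx_1$, where

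$$H=(\bar\gamma^2C_2^\top C_2-I)^{-1}(A_{12}^\top Z_+-\bar\gamma^2C_2^\top C_1),\qquad A_+=A_{11}+A_{12}H+\bar\gamma^{-2}Z_+ .$$

Define $\Theta^\star=[HA_+\ \ 0]-A_2$. For $x=(x_1,Hx_1)$ and $w=(\bar\gamma^{-2}Z_+x_1,0)$, we have

$$A_{\Theta^\star}x+w=(A_+x_1,HA_+x_1),\qquad 2x_1^\top Z_+A_+x_1=\bar\gamma^2\big(|w|^2+|Cx|^2\big)-|x|^2. \tag{17}$$

Suppose that $\gamma_\star(\{(\Theta^\star,\Lambda)\})<\gamma<\bar\gamma$, and take $X$ and $P$ from Lemma 2. Define $\tilde P\succeq X$ by $|x_1|_{\tilde P}^2=|(x_1,Hx_1)|_P^2$. Put $\lambda=\bar\gamma^2/\gamma^2$ and $Y=Z_+-\lambda\tilde P$. Subtracting $\lambda$ times the second inequality of (6) from (17) gives

$$YA_++A_+^\top Y\succeq(\lambda-1)I\succ0 .$$

Hence $A_+$ has no imaginary eigenvalues, $-A_+$ is Hurwitz, and $Y\succ0$. For small $t>0$,

$$\mathcal R(Z_+-tY)=-t(YA_++A_+^\top Y)+t^2YWY\prec0,\qquad Z_+-tY\succeq\lambda\tilde P\succeq X.$$

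So $X$ and $Z_+-tY$ satisfy (4) and (5) at some level below $\bar\gamma$, which is a contradiction. ∎

**Remark 10.** Let $\dot x_1=x_2+w_1$, $\dot x_2=\Theta x+\Lambda u+w_2$ and $y=x+v$, with scalar $x_1,x_2$. Conditions (4) and (5) become $\gamma>1$ and

$$\frac{\gamma^2}{\gamma^2-1}\le X^2\le Z^2\le\frac{\gamma^2(\gamma^2-1)^2}{2\gamma^2-1}.$$

This gives $\bar\gamma=(1+\sqrt5)/2$ and $\Theta^\star=[1\ \ 0]$. The linearized inverted pendulum $\dot x_2=x_1+u+w_2$ thus has the golden ratio as its optimal gain. The value is the same when the input sign is unknown, and when the whole model $(\Theta,\Lambda)$ is unknown.

We next solve the continuous-time counterpart of the example in Kjellqvist and Rantzer (2022).

**Corollary 11 (Unknown input sign).** *For the two models $\dot x=Ax\pm u+w$, $y=x+v$ on $\mathbb R^n$, the optimal gain is $\min\{1,\|(sI-A)^{-1}\|_\infty\}$ if $A$ is Hurwitz, and $1$ otherwise.*

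*Proof.* Here $\bar\gamma=1$, and $u=0$ gives the other upper bound. Suppose that $\mu$ satisfies (3) for both signs with $\gamma<1$. Let $x^w$ be the open-loop response to $w$, and let $x^u$ be the open-loop response to $u=\mu(x^w)$. The noise $v=\mp x^u$ produces $y=x^w$ and $x=x^w\pm x^u$. Averaging (3) over the signs gives $\|x^w\|_T^2\le\gamma^2\|w\|_T^2+\beta$. By scaling, the open-loop gain is at most $\gamma$. ∎

For square plants, no nominal model is needed. Consider

$$\dot\xi=\mathsf A\xi+\mathsf Bu+\omega,\qquad z=\mathsf C\xi,\qquad y=z+v,\qquad u(t),z(t)\in\mathbb R^m. \tag{18}$$

The plant is *minimum phase* if $\begin{bmatrix}sI-\mathsf A&\mathsf B\\ \mathsf C&0\end{bmatrix}$ is invertible for $\operatorname{Re}s\ge0$. It has *strict relative degree* $\rho$ if $s^\rho\mathsf C(sI-\mathsf A)^{-1}\mathsf B$ has an invertible limit at infinity. For $m=1$, every minimum-phase plant has one.

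**Corollary 12 (Minimum-phase plants).** *For each $m$ there is one controller with the following property. For every minimum-phase plant (18) with a strict relative degree, and every $\delta>0$, there is a $\beta$ such that*

$$\|z\|_T^2\le(1+\delta)\|v\|_T^2+\delta\big(\|\omega\|_T^2+|\xi(0)|^2\big)+\beta$$

*for all $T,v,\omega,\xi(0)$. If $\mathsf A$ is not Hurwitz, no causal controller achieves a coefficient below one on $\|v\|_T^2$, whatever the other constants are.*

*Proof.* Use Theorem 8(ii) with $n=m$, $A=0$ and $B=C=I$. Then $\bar\gamma=1$ and $\sigma=y$, so the controller does not depend on $\gamma$.

A minimum-phase plant is detectable. Choose $K$ with $\mathsf A-K\mathsf C$ Hurwitz, and let $F=(s+1)\mathsf C(sI-\mathsf A+K\mathsf C)^{-1}$. Then

$$\dot z=(FK-I)z+F\mathsf Bu+w,\qquad\|w\|_T\le c\big(\|\omega\|_T+|\xi(0)|\big).$$

Output injection preserves the zeros and the first nonzero Markov parameter, so $(FK-I,F\mathsf B)\in\mathcal M_\infty$. The first claim follows from (16).

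For the second claim, take $\omega=-\mathsf B\mu(0)$ and $v=-z$, so that $y=0$, and scale up $\xi(0)$. A coefficient below one would put every free response $\mathsf Ce^{\mathsf At}\xi(0)$ in $L_2$. By detectability, $\mathsf A$ would be Hurwitz. ∎

**Remark 13.** Without matching, learning can be arbitrarily expensive. Let $y=x_2+v$ and $b>0$, and consider the two systems

$$\dot x=(-x_1,\ x_2+u)+w,\qquad\dot x=(-x_1+bu,\ -x_2)+w.$$

Each has optimal gain at most one, by high-gain feedback and by $u=0$ respectively. Suppose one controller satisfies (3) for both. Drive the first system with $w=(0,\lambda e^{-t})$ and $v=0$. Then $y\in L_2$ and

$$U:=D^{-1}u=\frac{s-1}{s+1}y-\lambda te^{-t}.$$

The first term has $L_2$-norm $\|y\|$ and is orthogonal to $e^{-t}$. Hence $\|U\|\ge\lambda/4$ and $\|y\|\le\|U\|+\lambda/2\le3\|U\|$. The second system produces the same $(u,y)$ with $w=0$ and $v=y$, and then $x_1=bU$. Letting $\lambda\to\infty$ gives $\gamma\ge b/3$.

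## 7 Conclusions

For continuous-time systems with matched uncertainty and noisy measurements, the optimal adaptive gain is given by two Riccati inequalities and equals the worst gain of a known model in the class. It is approached by one linear observer that ignores the control signal, followed by a learning loop that needs no observer bank.

The result has three limits. The criterion does not penalize $u$, and the gain to $u$ in Theorem 8(i), though finite, may be very large. For a subset that contains no least favourable model, $\bar\gamma$ is in general only an upper bound. Finally, the construction needs short sampling intervals, so it does not determine the optimal gain at a fixed sampling rate. How the price of learning grows when sampling rate or control effort is limited remains open.

## References

- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6, 1956.
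- D. Buchstaller and M. French. Robust stability for multiple model adaptive control, Parts I and II. *IEEE Trans. Automat. Control*, 61, 2016.
- G. Didinsky and T. Başar. Minimax adaptive control of uncertain plants. *Proc. IEEE CDC*, 1994.
- J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis. State-space solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems. *IEEE Trans. Automat. Control*, 34, 1989.
- A. L. Fradkov. Synthesis of an adaptive system for linear plant stabilization. *Autom. Remote Control*, 35, 1974.
- M. L. J. Hautus. Strong detectability and observers. *Linear Algebra Appl.*, 50, 1983.
- D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
- O. Kjellqvist and A. Rantzer. Learning-enabled robust control with noisy measurements. arXiv:2202.08363, 2022.
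- O. Kjellqvist and A. Rantzer. Output feedback minimax adaptive control. arXiv:2409.04115, 2024.
- P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.
- R. Lozano-Leal, J. Collado and S. Mondié. Model reference robust adaptive control without a priori knowledge of the high frequency gain. *IEEE Trans. Automat. Control*, 35, 1990.
- D. E. Miller. A new approach to model reference adaptive control. *IEEE Trans. Automat. Control*, 48, 2003.
- D. E. Miller and E. J. Davison. An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Trans. Automat. Control*, 36, 1991.
- R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems Control Lett.*, 3, 1983.
- Z. Pan and T. Başar. Adaptive controller design and disturbance attenuation for SISO linear systems with noisy output measurements. *Proc. European Control Conference*, 1997.
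- A. Rantzer. Minimax adaptive control for a finite set of linear systems. *Proc. L4DC*, 2021.
- A. Rantzer. Minimax optimal dual control – the single input case. arXiv:2604.18550, 2026.
- C. E. Rohrs, L. Valavani, M. Athans and G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Automat. Control*, 30, 1985.
- G. Vinnicombe. Examples and counterexamples in finite $L_2$-gain adaptive control. *Proc. MTNS*, 2004.
- J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16, 1971.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *J. Mach. Learn. Res.*, 11, 2010.
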